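\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}

\title{\LARGE \bf Partial stabilization along a given trajectory\\
under a rank condition involving the drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stabilization of a part of the variables of a control-affine system along a curve by sampled feedback with unconstrained inputs. Each state is assigned a convex set of velocities, generated by Lie brackets and by transporting the drift along fast internal motions. If the drift is known, the averaged internal dynamics do not blow up, and the required velocities are interior to the projection of this set, then exponential convergence to the curve itself is possible with any sampling period. Conversely, for regular systems without one-sided internal directions, the velocity of the curve must belong to this projection. Under both groups of assumptions, one rank condition is necessary and sufficient for stabilization along all $C^1$ curves. Under bounded perturbations, a rank condition and a compact strictly invariant set for the internal dynamics yield practical stabilization by a time-invariant feedback with finitely many values. The results are applied to an underwater vehicle with two actuators. The feedback laws are proved to exist, but are not given in closed form.
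\end{abstract}

\section{Introduction}

Many control tasks prescribe the motion of only a few coordinates, such as the position of a vehicle, and leave the others free. If the system is underactuated, the prescribed curve need not be feasible. One then asks whether feedback can keep these coordinates arbitrarily close to it.

Grushkovskaya, Vasylieva, and Zuyev~\cite{GVZ} treated this question as a partial stabilization problem. They assume that the drift is bounded and that the control vector fields and their first brackets, projected onto the variables of interest, contain a fixed basis. Their Theorem~1 provides explicit oscillating controls which bring these variables into a $p$-neighborhood of a Lipschitz curve if the sampling period is small.

The full-state version of this design is given in~\cite{GZ19}. Brackets of arbitrary length are used for curve approximation in~\cite{Liu}, for practical tracking in~\cite{MS}, and for exponential and practical hyperexponential stabilization of a point in~\cite{GZ24,GHZ}. In all these works, the directions of motion are generated by the control vector fields alone. This excludes systems driven by forces, whose position can be influenced only through the drift.

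Feedback designs for particular classes of such systems are proposed, e.g., in~\cite{MCB,LS,WW}. The results closest to ours are due to Barbero-Li\~n\'an and Sigalotti~\cite{BS10,BS15}, who extended the study of a submarine in~\cite{CS}. They give sufficient conditions, in terms of symmetric products, for a mechanical system to approximate configuration curves. Their controls are open-loop, the horizon is finite, and there are no perturbations. For linear systems, output tracking is related to right invertibility~\cite{TSH,ZZ}. For quadratic systems, approximate tracking of the full state in a weak metric is proved in~\cite{RT}.

In this paper, we replace the rank condition of~\cite{GVZ} by a weaker one that involves the drift. It covers brackets of any length, symmetric products, and right invertibility. For a known drift and extendable internal dynamics, Theorem~\ref{t1} gives exponential convergence to the curve for every sampling period. It also treats individual curves when the rank condition fails. Theorem~\ref{t2} is a converse for regular systems without one-sided internal directions. Theorem~\ref{t3} deals with bounded perturbations and curves not known in advance, provided that the averaged internal dynamics have a compact strictly invariant set. Finally, for the systems of~\cite{GVZ}, Theorem~\ref{t4} enlarges the admissible sampling period from order $p^2$ to a threshold of order $p$ which is sharp for this class. In contrast to~\cite{GVZ}, we obtain no explicit control formulas.

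Our construction adapts the Lie saturate of Jurdjevic and Kupka~\cite{JK} and the reduction of Agrachev and Sarychev~\cite{AS}. The drift is transported only along motions that do not change the output, as in the theory of conditioned invariance~\cite{TSH,DI}. The proofs use normals to invariant closed sets, following Bony~\cite{Bony}, and winning sets of differential games~\cite{KS,Card}.

Section~II states the problem, Section~III contains the results, and Section~IV applies them to an underwater vehicle. The proofs are collected in the Appendix.

\section{Preliminaries}

\subsection{Notations and definitions}

We deal with the system
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{k=1}^m f_k(x)u_k+b(t),\quad u\in\R^m,
\end{equation}
where $x=(y,z)\in D=D_y\times D_z\subset\R^n$, the sets $D_y\subset\R^{n_1}$ and $D_z\subset\R^{n_2}$ are domains, and $f_0,\dots,f_m$ are locally Lipschitz. The perturbation $b$ is an unknown measurable function with values in a compact convex set $B\ni0$. The systems of~\cite{GVZ} are obtained by putting $f_0=0$ and regarding their bounded drift, evaluated along the solution, as $b(t)$.

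We write $Px=y$, put $M=\max_{b\in B}\|Pb\|$, and denote the $z$-component of $b$ by $b_z$. The Jacobian of a map $\Phi$ is $\partial\Phi$. A vector $r$ is a \emph{recession direction} of a non-empty closed convex set $C$ if $C+sr\subset C$ for all $s\ge0$. Every limit of $s_i\xi_i$ with $\xi_i\in C$ and $s_i\downarrow0$ is such a direction~\cite[Sec.~8]{Rock}. The \emph{lineality space} of $C$ consists of all $r$ such that both $r$ and $-r$ are recession directions.

We use sampled solutions as in~\cite{CLSS,GVZ}, except that the clock of the controller is restarted at each sampling instant.

\begin{definition}
A \emph{feedback with sampling period} $\varepsilon>0$ is a function $u^\varepsilon(s,t,x,y^*)$ that is piecewise constant in $s\in[0,\varepsilon)$. The corresponding \emph{$\pi_\varepsilon$-solution} is the solution of~\eqref{sys} with $x(t_0)=x^0$ and
$$u(t)=u^\varepsilon\big(t-t_j,t_j,x(t_j),y^*(t_j)\big),\quad t\in[t_j,t_{j+1}),$$
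where $t_j=t_0+j\varepsilon$.
\end{definition}

\subsection{Problem statement}

Let $y^*:\R^+\to D_y$ be a curve, and let $e(t)=y(t)-y^*(t)$. Fix $0<\delta<\delta'$ such that the closed ball of radius $\delta'$ centered at $y^*(t)$ lies in $D_y$ for all $t\ge0$.

{\bf Problem~1.} \emph{For given $p\in(0,\delta'-\delta)$ and $\lambda>0$, find a feedback such that, for all $t_0\ge0$, all $x^0\in D$ with $\|e(t_0)\|\le\delta$, and all perturbations, the $\pi_\varepsilon$-solution exists on $[t_0,\infty)$ and}
\begin{equation}\label{goal}
\|e(t)\|\le\|e(t_0)\|\,{\rm e}^{-\lambda(t-t_0)}+p,\quad t\ge t_0 .
\end{equation}

Thus the tube $\{\|y-y^*(t)\|\le p\}$ attracts solutions exponentially, and the overshoot is at most $p$. It is a practical estimate of this kind that is derived in the proof of~\cite[Theorem~1]{GVZ}. We do not require invariance of the closed tube, which the stability clause of~\cite[Definition~2]{GVZ} would entail. No bounded control provides it at a boundary point where $\dot e$ points outwards for every $u$.

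\section{Main results}

Let $\cC(x)\subset\R^n$, $x\in D$, be non-empty closed convex sets with lineality spaces $\cS(x)$. A \emph{section} of $\cS$ is a vector field $X$ with $X(x)\in\cS(x)$ for all $x\in D$, and similarly for $\cC$.

\begin{definition}
The family $\cC$ is \emph{saturated} if:
\begin{itemize}
\item[C1)] $f_0(x)+\sum_kf_k(x)u_k\in\cC(x)$ for all $x$ and $u$;
\item[C2)] the Lie bracket of two $C^1$ sections of $\cS$ is a section of $\cS$;
\item[C3)] if $X$ is a $C^1$ section of $\cS$ with $PX=0$, and its flow $\Phi_s$ satisfies $\partial\Phi_s(x)B=B$ wherever it is defined, then
$$\partial\Phi_s(x)\,\cC(x)=\cC(\Phi_s(x)).$$
\end{itemize}
\end{definition}

The restriction involving $B$ is void if $B=\{0\}$ or if $X$ is constant. The family $\cC\equiv\R^n$ is saturated. So is any intersection of saturated families, because its lineality spaces are the intersections of the lineality spaces. From now on, $\cC$ is the \emph{smallest} saturated family, and
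$$\cW(x)=P\,\cC(x).$$
Our rank condition is
\begin{equation}\label{rank}
P\,\cS(x)=\R^{n_1}\quad\text{for all }x\in D.
\end{equation}
It implies that $\cW\equiv\R^{n_1}$. To verify it, one only has to produce enough vectors by the rules C1)--C3). The condition of~\cite{GVZ} uses C1) and a single application of C2).

\begin{lemma}\label{l1}
The set $\{(x,a):a\in\inte\cW(x)\}$ is open, and there is a continuous map $H$ on it such that
$$F(x,a):=(a,H(x,a))\in\cC(x).$$
\end{lemma}

Any such $F$ is called a \emph{lift}. It defines the averaged system $\dot y=a$, $\dot z=H(x,a)$. We impose on this system the $z$-extendability property that is customary in partial stability.

\begin{assumption}\label{a1}
There is a lift with the following property. If $\sigma\in C^1([t_0,t_1];D_y)$ and $\dot\sigma(t)\in\inte\cW(\sigma(t),z)$ for all $t$ and $z$, then every solution of $\dot z=H(\sigma(t),z,\dot\sigma(t))$ starting at $t_0$ extends to $[t_0,t_1]$.
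\end{assumption}

This holds, e.g., if $D_z=\R^{n_2}$ and $H$ grows at most linearly in $z$, locally uniformly in $(y,a)$. Some such assumption is needed: the system $\dot y=u/(1+z^2)$, $\dot z=u$ satisfies~\eqref{rank}, but it preserves $y-\arctan z$ and cannot follow $y^*(t)=t$.

\begin{theorem}\label{t1}
Let $B=\{0\}$, let Assumption~\ref{a1} hold, and let $y^*\in C^1$ and $\lambda>0$ satisfy
\begin{equation}\label{vel}
\dot y^*(t)-\lambda(y-y^*(t))\in\inte\cW(x)
\end{equation}
for all $t\ge0$ and $x\in D$ with $\|y-y^*(t)\|<\delta'$. Then, for every $\varepsilon>0$ and $p\in(0,\delta'-\delta)$, Problem~1 is solved by a feedback with sampling period $\varepsilon$ for which
\begin{equation}\label{exact}
\|e(t)\|\le\|e(t_0)\|\,{\rm e}^{-\lambda(t-t_0)}+p\,{\rm e}^{-\lambda t},\quad t\ge t_0.
\end{equation}
Under~\eqref{rank}, condition~\eqref{vel} holds for all $C^1$ curves and all $\lambda$.
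\end{theorem}

The inputs in Theorem~\ref{t1} may grow without bound as $t\to\infty$. The converse statement requires the following properties.

\begin{assumption}\label{a2}
\begin{itemize}
\item[A2.1)] The graph of $\cC$ is closed in $D\times\R^n$, and $\cS$ is a smooth distribution of constant rank.
\item[A2.2)] There is a smooth submersion $\rho$ of $D$ onto a manifold, with connected fibers, such that $\ker\partial\rho(x)=\cS(x)\cap\ker P$.
\item[A2.3)] There are no one-sided internal directions: every recession direction $r$ of $\cC(x)$ with $Pr=0$ belongs to $\cS(x)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t2}
Let $B=\{0\}$, let Assumption~\ref{a2} hold, and let $y^*\in C^1$ and $x^0=(y^*(t_0),z^0)\in D$. Suppose that, for some $T>0$ and every $p>0$, there is a bounded measurable control whose solution with $x(t_0)=x^0$ satisfies $\|e(t)\|\le p$ on $[t_0,t_0+T]$. Then
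$$\dot y^*(t_0)\in\cW(x^0).$$
\end{theorem}

Neither the controls nor the $z$-variables are assumed to remain bounded as $p\to0$.

\begin{corollary}\label{cor}
Let $B=\{0\}$, and let Assumptions~\ref{a1} and~\ref{a2} hold. Problem~1 is solvable for all $C^1$ curves and all admissible $\delta,\delta',p,\lambda$ if and only if~\eqref{rank} holds.
\end{corollary}

We now allow perturbations. The curve is no longer known in advance: only the samples $y^*(t_j)$ and a Lipschitz constant $L$ are available.

\begin{theorem}\label{t3}
Let~\eqref{rank} hold, let $\mathcal Y$ be a compact set whose closed $\delta'$-neighborhood $\mathcal Y'$ lies in $D_y$, and let $p\in(0,\delta'-\delta)$, $\alpha\ge\lambda>0$, $\alpha>2(L+M)/p$. Suppose that there are a lift, a function $V\in C^1(D_z)$, and a number $c$ such that $\mathcal Z=\{V\le c\}$ is compact and
\begin{equation}\label{inv}
\ip{\nabla V(z)}{H(x,a)+b_z}<0
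\end{equation}
whenever $V(z)=c$, $y\in\mathcal Y'$, $\|a\|\le\alpha\delta'$, and $b\in B$.

Then there are a finite set $U\subset\R^m$, a compact set $K\subset D$, and an $\bar\varepsilon>0$ with the following property. For each $\varepsilon\in(0,\bar\varepsilon]$, there is a time-invariant feedback
$$u(t)=u^\varepsilon(x(t_j),y^*(t_j))\in U,\quad t\in[t_j,t_{j+1}),$$
such that, for all $L$-Lipschitz curves in $\mathcal Y$ and all perturbations, every $\pi_\varepsilon$-solution with $\|e(t_0)\|\le\delta$ and $z(t_0)\in\mathcal Z$ remains in $K$ and satisfies~\eqref{goal}.
\end{theorem}

If $f_0=0$, no compactness is needed, and the admissible sampling period is explicit.

\begin{theorem}\label{t4}
Let $f_0=0$ and $D_z=\R^{n_2}$. Suppose that~\eqref{rank} and Assumption~\ref{a1} hold for the unperturbed system. If $y^*$ is $L$-Lipschitz and
\begin{equation}\label{period}
(L+M)\,\varepsilon<p<\delta'-\delta,
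\end{equation}
then, for every $\lambda>0$, Problem~1 for the perturbed system is solved by a feedback $u^\varepsilon(t-t_j,x(t_j),y^*(t_j))$ that uses no further information about the curve.
\end{theorem}

\begin{remark}
The proof in~\cite{GVZ} uses uniform bounds on the drift and on $\mathcal F^{-1}$, where $\mathcal F(x)$ is the matrix of the projected fields $f_i$ and $[f_{i_1},f_{i_2}]$. We count these bounds among its hypotheses. The combination of these fields with coefficients $\mathcal F^{-1}(x)a$ is then a lift bounded in $z$, so Theorem~\ref{t4} applies. If brackets are needed and $L+M>0$, the restriction $\varepsilon\le\varepsilon_2$ in that proof gives $\varepsilon=O(p^2)$.

The constant in~\eqref{period} cannot be reduced for this class. Take $\dot y=u+b$ with $y(0)=0$, and compare $b=M$, $y^*=-Lt$ with $b=-M$, $y^*=Lt$. The controls on $[0,\varepsilon)$ coincide, while the values of $e(\varepsilon)$ differ by $2(L+M)\varepsilon$.
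\end{remark}

\begin{remark}
Let $B=\{0\}$, $D=\R^n$, $f_0(x)=Ax$, and let $f_1,\dots,f_m$ be constant. Denote by $S^*$ the smallest subspace containing $f_1,\dots,f_m$ with $A(S^*\cap\ker P)\subset S^*$. Applying C3) to constant fields gives $Ax+S^*\subset\cC(x)$. The family $Ax+S^*$ is saturated, so equality holds. Both assumptions are satisfied, and~\eqref{rank} becomes the classical criterion $PS^*=\R^{n_1}$ for right invertibility~\cite[Ch.~8]{TSH}.
\end{remark}

\begin{remark}
Consider a smooth mechanical system $\nabla_{\dot y}\dot y=Y_0(y,\dot y)+\sum_kY_k(y)u_k$ with $z=\dot y\in\R^{n_1}$, $Y_0$ affine in $\dot y$, and $B\subset\ker P$. If $(0,Z(y))$ is a smooth section of $\cS$, then C3) shows that
$$f_0+sX_Z-s^2(0,\nabla_ZZ),\quad s\in\R,$$
are sections of $\cC$, where $X_Z$ is a smooth field with $PX_Z=Z$. Hence $-(0,\nabla_ZZ)$ is a recession direction. If it is a section of $\cS$, then so is $X_Z$. By induction, the vertical lifts of the cones $\mathcal K_l$ of~\cite{BS15} consist of recession directions. Thus~\eqref{rank} holds if some $\mathcal K_l$ fills the tangent spaces, in which case $\cC\equiv\R^n$. By C2), it also holds if $\mathcal K_{l-1}$ and $\mathcal K_l$ are linear spaces and $\mathcal K_{l-1}$ is bracket generating, as in~\cite[Theorem~4.6]{BS15}.
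\end{remark}

\begin{remark}
Theorems~\ref{t1} and~\ref{t2} are informative even without~\eqref{rank}. For $\dot y=(\cos z,\sin z)$, $\dot z=u$, the set $\cC(x)$ is the product of the closed unit disk and $\R$, and both assumptions hold. Curves with $\sup\|\dot y^*\|<1$ can be tracked exponentially if $\lambda\delta'$ is small, whereas speeds greater than $1$ are excluded.
\end{remark}

\section{Case study: an underwater vehicle with two actuators}

The vehicle in~\cite{GVZ} is steered by three velocities. In~\cite{CS,BS15}, position and attitude are tracked in open loop with one force and two torques. We show that two actuators suffice to stabilize the position of the dynamic model
\begin{equation}\label{auv}
\begin{aligned}
\dot y&=R(q)v+b_y,\\
\dot q&=\tfrac12\,q\circ(0,\omega)+(1-\|q\|^2)q,\\
\dot w&=Q(w)-\Delta(w)+\Gamma(q)+\xi_1u_1+\xi_2u_2+b_w .
\end{aligned}
\end{equation}
Here $y\in\R^3$ is the position, $w=(v,\omega)\in\R^6$ is the velocity in the body frame, and $z=(q,w)$. The rotation $R(q)$ is defined by the quaternion $q\ne0$; the last term in $\dot q$ vanishes on physical motions, where $\|q\|=1$. Kirchhoff's equations give
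$$Q(w)=\big(\mathbf M^{-1}(\mathbf Mv\times\omega),\ \mathbf J^{-1}(\mathbf J\omega\times\omega+\mathbf Mv\times v)\big)$$
with positive matrices $\mathbf M={\rm diag}(m_i)$ and $\mathbf J={\rm diag}(J_i)$. The restoring term $\Gamma$ is smooth. The drag $\Delta$ is odd and has a Lipschitz constant $O(1+s)$ on the ball of radius $s$, which covers linear and quadratic drag. The terms $b_y$ and $b_w$ represent bounded unknown currents and forces.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the body axes. Write $(\beta,\gamma)_i=(\beta\mathbf e_i,\gamma\mathbf e_i)$, and let $E_i$ be the plane of such vectors. The actuators are a propeller on the first axis, which produces thrust and a reaction torque, and a torque about the second axis:
$$\xi_1=(\beta_1,\gamma_1)_1,\qquad \xi_2=(0,1)_2 .$$
We assume that
\begin{equation}\label{par}
\beta_1\gamma_1\ne0,\quad J_1\ne J_2,\quad J_2\ne J_1+J_3 .
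\end{equation}
The control vector fields commute and have zero $y$-components, so no condition on their brackets can hold.

Let $E$ be the space of all $\xi\in\R^6$ such that $(0,0,\xi)$ is a section of $\cS$. For $\xi\in E$, rule C3) gives $f_0(y,q,w\pm s\xi)\in\cC(x)$. The midpoint of these vectors is $s^2(0,0,Q(\xi))+O(s)$ as $s\to\infty$. Hence $(0,0,Q(\xi))$ is a recession direction.

For $\xi=(\beta,\gamma)_i$, $\xi'=(\beta',\gamma')_j$, and a cyclic permutation $(i,j,k)$ of $(1,2,3)$, we have $Q(\xi\pm\xi')=\pm\,\xi*\xi'$, where $\xi*\xi'$ equals
$$\Big(\frac{m_i\beta\gamma'-m_j\gamma\beta'}{m_k},\ \frac{(J_i-J_j)\gamma\gamma'+(m_i-m_j)\beta\beta'}{J_k}\Big)_k .$$
Therefore $\xi,\xi'\in E$ implies $\xi*\xi'\in E$. Since
$$\xi_1+\xi_2*(\xi_1*\xi_2)=\Big(0,\ \frac{\gamma_1J_2(J_1+J_3-J_2)}{J_1J_3}\Big)_1,$$
condition~\eqref{par} gives $E_1\subset E$. The vectors $(1,0)_1*\xi_2$ and $(0,1)_1*\xi_2$ span $E_3$, while $(1,0)_3*(0,1)_1$ and $\xi_2$ span $E_2$. Thus $E=\R^6$. Translations in $v$ now show that $\cS(x)$ contains all vectors $(a,0,0)$. Only constant fields have been used in C3), so~\eqref{rank} holds for every $B$.

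Choose the lift whose $q$-component is that of $f_0$ and whose $w$-component is $-w$. It satisfies Assumption~\ref{a1}. By Theorem~\ref{t1}, the position of the unperturbed vehicle can be made to converge exponentially to any $C^1$ curve.

In the perturbed case, replace $y$ by $y-y^*(t)$ and include $-\dot y^*$ in $b_y$. This reduces all $L$-Lipschitz curves, bounded or not, to $\mathcal Y=\{0\}$. Put $V=(\|q\|^2-1)^2+\|w\|^2/N^2$ and $c=1/4$. On the set $\{V=c\}$,
$$\ip{\nabla V}{H+b_z}\le-\tfrac12+\|b_w\|/N<0$$
if $N$ is large. By Theorem~\ref{t3}, for any $p,\lambda,\delta,L$ and any bound on the initial velocity, a time-invariant feedback with finitely many values ensures~\eqref{goal} and keeps the velocity bounded, provided that $\varepsilon$ is small.

\section{Conclusion}

Transporting the drift along fast internal motions extends partial stabilization along a curve from kinematic models to systems that are controlled through their drift. For unperturbed systems satisfying Assumptions~\ref{a1} and~\ref{a2}, the resulting rank condition cannot be weakened. We have not obtained a necessary condition in the presence of one-sided internal directions. Explicit formulas for the controls and estimates of their amplitude are also left for further study.

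\appendix

We use the weak invariance theorem~\cite[Ch.~4, Sec.~2]{CLSW} in the following form. Let $A$ be relatively closed in an open subset $\Omega$ of a Euclidean space. Call $\nu$ a \emph{normal} to $A$ at $\zeta\in A$ if $\ip{\nu}{\zeta'-\zeta}\le o(\|\zeta'-\zeta\|)$ as $\zeta'\to\zeta$ in $A$. Let $\Psi$ be an upper semicontinuous map on $\Omega$ with non-empty compact convex values. If $\min_{\xi\in\Psi(\zeta)}\ip{\nu}{\xi}\le0$ for all $\zeta\in A$ and all normals $\nu$ at $\zeta$, then a local solution of $\dot\zeta\in\Psi(\zeta)$ lying in $A$ starts at each point of $A$. This local form follows from the global one by multiplying $\Psi$ by a cut-off function.

An \emph{$\varepsilon$-strategy} is a rule that selects a constant control on each interval $[t_j,t_{j+1})$ from the samples taken up to time $t_j$.

\subsection{Proof of Lemma~\ref{l1}}

Let $\cC'(x)\subset\cC(x)$ be the closure of the set of values at $x$ of continuous sections of $\cC$. These sets are convex and satisfy C1), and their lineality spaces $\cS'(x)$ lie in $\cS(x)$.

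If $X,Y$ are $C^1$ sections of $\cS'$, then $f_0+s[X,Y]$ is a continuous section of $\cC$ for every $s\in\R$. This gives C2) for $\cC'$. A flow $\Phi_s$ as in C3) for $\cC'$ carries a continuous section of $\cC$ to a continuous section defined near $\Phi_s(x)$. Its convex combination with $f_0$, weighted by a cut-off function, is a global section with the same value at $\Phi_s(x)$. Using also $\Phi_{-s}$, we get C3). Hence $\cC'=\cC$ by minimality.

Let $a^0\in\inte\cW(x^0)$. By the above, there are continuous sections $X_0,\dots,X_{n_1}$ of $\cC$ such that $a^0$ is interior to the simplex with vertices $PX_i(x^0)$. For $(x,a)$ near $(x^0,a^0)$, the barycentric coordinates $\theta_i(x,a)$ of $a$ with respect to the points $PX_i(x)$ are positive and continuous. This proves openness and gives the local lift $\sum_i\theta_iX_i$. Since $\cC(x)$ is convex, a partition of unity yields a global lift. \hfill$\square$

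\subsection{Realization of the averaged system}

\begin{lemma}\label{l2}
Let $O\subset\R\times D_y$ and $G\subset\Omega:=O\times D_z$ be open, and let $(t_0,x^0)\in\Omega$. Let $\bar f$ be continuous on $\Omega$, with $\bar f(t,x)\in\cC(x)$. Suppose that the graph of every solution of
\begin{equation}\label{incl}
\dot x\in\bar f(t,x)+B,\quad x(t_0)=x^0,
\end{equation}
that cannot be continued forward within $\Omega$ meets $G$.

Then there are a neighborhood of $x^0$, a finite set $U\subset\R^m$, a compact set $K\subset\Omega$, and an $\bar\varepsilon>0$ with the following property. For each $\varepsilon\in(0,\bar\varepsilon]$, some $\varepsilon$-strategy with values in $U$ brings $(t,x(t))$ to $G$ at a sampling instant without leaving $K$, for all perturbations and all $x(t_0)$ in this neighborhood.
\end{lemma}

\emph{Proof. Step 1: winning sets.} Put $G_0=G$. Let $G_{i+1}$ consist of $G_i$ and of all $(t,x)\in\Omega$ for which there is a pair $u\in\R^m$, $\tau>0$ with this property: for every perturbation, the solution from $(t,x)$ with the constant control $u$ exists on $[t,t+\tau]$, has its graph in $\Omega$, and ends in $G_i$.

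The primitives of the perturbations, normalized to vanish at the initial time, form a compact set in the uniform norm on bounded intervals. By Gr\"onwall's inequality, the solution depends continuously on this primitive and on the initial point. Suppose that $G_i$ is open and that $(u,\tau)$ works at $(t,x)$. Then $(u,\tau')$ works at $(t',x')$ for all $(t',x',\tau')$ near $(t,x,\tau)$. Moreover, all the graphs lie in one compact subset of $\Omega$, and all the endpoints lie in one compact subset of $G_i$. In particular, every $G_i$ is open.

We claim that the required $U$, $K$, $\bar\varepsilon$ exist for every compact set of initial points in $G_i$. This is trivial for $i=0$. Cover a compact subset of $G_{i+1}$ by finitely many compact neighborhoods, each of which either lies in $G_i$ or is served by one pair $(u,\tau)$ as above. For small $\varepsilon$, each $\tau$ can be rounded up to a multiple of $\varepsilon$. Thus a fixed compact subset of $G_i$ is reached at a sampling instant, and the claim follows by induction.

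It remains to show that $(t_0,x^0)$ does not belong to the relatively closed set $A=\Omega\setminus\bigcup_iG_i$.

\emph{Step 2: normals to $A$.} Fix $(t,x)\in A$ and $u\in\R^m$, and put $\xi=f_0(x)+\sum_kf_k(x)u_k$. For small $\tau$, all solutions from $(t,x)$ with control $u$ stay in $\Omega$ on $[t,t+\tau]$, and their endpoints form a compact set. If this set missed $A$, it would lie in some $G_i$, and $(t,x)$ would belong to $G_{i+1}$. Hence $A$ contains a point
$$\big(t+\tau,\ x+\tau(\xi+b_\tau)+o(\tau)\big),\quad b_\tau\in B.$$
Letting $\tau\to0$, we find that every normal $(\nu_0,\nu)$ to $A$ at $(t,x)$ satisfies
\begin{equation}\label{normal}
\nu_0+\ip{\nu}{\xi}+\min_{b\in B}\ip{\nu}{b}\le0 .
\end{equation}

For $x\in D$, let $\cC_A(x)$ be the set of all $\xi\in\R^n$ satisfying~\eqref{normal} for every $t$ with $(t,x)\in A$ and every normal at $(t,x)$. These sets are closed and convex, and we have just proved C1) for them. The lineality space $\cS_A(x)$ consists of the vectors orthogonal to all the corresponding $\nu$.

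\emph{Step 3: $\cC_A$ is saturated.} Let $X$ be a $C^1$ section of $\cS_A$. By weak invariance and uniqueness of solutions, an orbit of $(0,\pm X)$ that starts in $A$ remains in $A$ as long as it remains in $\Omega$. For two such sections $X,Y$ and a point $(t,x)\in A$, the commutator of the flows with time step $\sqrt s$ therefore gives
$$\big(t,\ x+s[X,Y](x)+o(s)\big)\in A,\quad s\downarrow0 .$$
Thus $\ip{\nu}{[X,Y](x)}\le0$. Interchanging $X$ and $Y$ gives equality, which is C2).

If $PX=0$, the orbits do not change $(t,y)$ and cannot leave $\Omega$. Hence, wherever $\Phi_s(x)$ is defined, $(t,x)\in A$ if and only if $(t,\Phi_s(x))\in A$. Since $\Phi_s$ is a local $C^1$ diffeomorphism, $(\nu_0,\nu)$ is a normal at $(t,\Phi_s(x))$ if and only if $(\nu_0,\partial\Phi_s(x)^T\nu)$ is a normal at $(t,x)$. If $\partial\Phi_s(x)B=B$, then~\eqref{normal} for the latter normal and $\xi$ coincides with~\eqref{normal} for the former normal and $\partial\Phi_s(x)\xi$. This is C3).

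\emph{Step 4.} By minimality, $\bar f(t,x)\in\cC(x)\subset\cC_A(x)$. So the weak invariance theorem applies to $\Psi=\{1\}\times(\bar f+B)$. If $(t_0,x^0)\in A$, take a solution of~\eqref{incl} that is maximal among those with graph in $A$. It cannot be continued within $\Omega$, since otherwise its endpoint would lie in $A$ and it could be continued in $A$. Its graph misses $G$, contrary to the hypothesis. \hfill$\square$

\subsection{Proof of Theorem~\ref{t1}}

Put $\bar f(t,x)=F\big(x,\dot y^*(t)-\lambda(y-y^*(t))\big)$, and extend $\bar f$ and $y^*$ to $t<0$ by their values at $t=0$. For a sample $x(t_j)$ with $\|e(t_j)\|<\delta'$, define
\begin{align*}
\sigma(t)&=y^*(t)+{\rm e}^{-\lambda(t-t_j)}e(t_j),\\
\eta_j&=p\,({\rm e}^{-t_j}-{\rm e}^{-t_{j+1}})\,{\rm e}^{-\lambda t_{j+1}},\\
O&=\{(t,y):\|y-\sigma(t)\|<\eta_j,\ \|y-y^*(t)\|<\delta'\},
\end{align*}
and $G=\Omega\cap\{t>t_{j+1}\}$. Every solution of $\dot x=\bar f(t,x)$ from $(t_j,x(t_j))$ has $y=\sigma$. By~\eqref{vel} and Assumption~\ref{a1}, it extends within $\Omega$ beyond $t_{j+1}$. So Lemma~\ref{l2} applies.

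As $B=\{0\}$, the strategy of the lemma, run with any sufficiently small step, produces a single piecewise constant input. It is determined by $(t_j,x(t_j))$ and ensures $\|y(t)-\sigma(t)\|<\eta_j$ on $[t_j,t_{j+1}]$. Take this input as the value of the feedback. Then, on this interval,
$${\rm e}^{\lambda t}\|e(t)\|\le{\rm e}^{\lambda t_j}\|e(t_j)\|+p\,({\rm e}^{-t_j}-{\rm e}^{-t_{j+1}}).$$
Summation over the intervals gives~\eqref{exact}. In particular, $\|e(t_{j+1})\|\le\delta+p<\delta'$, so the construction continues for all $j$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t2} and Corollary~\ref{cor}}

Let $t_0=0$, $y^0=y^*(0)$, and $a=\dot y^*(0)$. Suppose that $a\notin\cW(x^0)$.

\emph{Step 1: separation.} Let $\mathcal R$ be the cone of recession directions of $\cC(x^0)$. By~\cite[Theorem~9.1]{Rock}, if every recession direction annihilated by a linear map lies in the lineality space, then the image of a closed convex set is closed, and its recession cone is the image of the recession cone. Thus A2.3) implies that $\cW(x^0)$ is closed, with recession cone $P\mathcal R$.

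If $r,r'\in\mathcal R$ and $Pr=-Pr'$, then $r+r'\in\cS(x^0)$ by A2.3), and so $-r=r'-(r+r')\in\mathcal R$. Hence
\begin{equation}\label{lin}
r\in\mathcal R,\ \ -Pr\in P\mathcal R\ \Longrightarrow\ r\in\cS(x^0).
\end{equation}

Take $\ell_1$ in the relative interior of the polar cone of $P\mathcal R$. It is negative on $P\mathcal R$ outside the lineality space of this cone. It is also bounded above on $\cW(x^0)$, since the functionals with this property form a convex set whose closure is that polar cone~\cite[Corollary~14.2.1, Theorem~6.3]{Rock}. Add a small positive multiple of $\ell_1$ to a functional strictly separating $a$ from $\cW(x^0)$. In view of~\eqref{lin}, we obtain an $\ell$ such that
\begin{equation}\label{sep}
\begin{gathered}
\sup_{\xi\in\cC(x^0)}\ip{\ell}{P\xi}<\ip{\ell}{a},\\
\ip{\ell}{Pr}<0\quad\text{for all }r\in\mathcal R\setminus\cS(x^0).
\end{gathered}
\end{equation}

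\emph{Step 2: an inequality near $x^0$.} By C2), A2.1), and the Frobenius theorem, there is a smooth submersion $\varphi$ near $x^0$ with $\varphi(x^0)=0$ and $\ker\partial\varphi=\cS$. The functional $\ell^TP$ vanishes on $\cS(x^0)$, so $\ell^TP=\mu^T\partial\varphi(x^0)$ for some $\mu$. We claim that, for some $\gamma>0$ and all $x$ near $x^0$,
\begin{equation}\label{cone}
\ip{\mu}{v}+\gamma\|v\|\le\ip{\ell}{a}-\gamma\quad\text{for all }v\in\partial\varphi(x)\cC(x).
\end{equation}
Otherwise, there are $x_i\to x^0$ and $v_i\in\partial\varphi(x_i)\cC(x_i)$ violating~\eqref{cone} with $\gamma=1/i$. Let $\xi_i$ be the least-norm solution of $\partial\varphi(x_i)\xi_i=v_i$. Then $\xi_i\in\cC(x_i)$ and $\|\xi_i\|=O(\|v_i\|)$.

If $v_i$ has a bounded subsequence, A2.1) yields a limit $\xi\in\cC(x^0)$ with $\ip{\ell}{P\xi}\ge\ip{\ell}{a}$, contrary to~\eqref{sep}. If not, we may assume that $\xi_i/\|v_i\|\to r$. Then $\|\partial\varphi(x^0)r\|=1$ and $\ip{\ell}{Pr}\ge0$. For each $s>0$, the convex combinations of $f_0(x_i)$ and $\xi_i$ with weight $s/\|v_i\|$ on $\xi_i$ tend to $f_0(x^0)+sr$. By A2.1), $r\in\mathcal R\setminus\cS(x^0)$, again contrary to~\eqref{sep}.

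\emph{Step 3: extension along the fibers.} Choose a chart in which $\rho(x^0)=0$, and let $\mathcal N$ be a small ball about $0$. By A2.2), $y$ is a smooth function of $\rho$ on $D$. Near $x^0$ we also have $\varphi=\tilde\varphi\circ\rho$, and we use this formula to extend $\varphi$ to $\rho^{-1}(\mathcal N)$.

Any two points of a fiber of $\rho$ are joined by finitely many arcs of flows of smooth sections of $\ker\partial\rho$. These flows preserve $\varphi$ and, by C3), the family $\cC$. So the set $\partial\varphi(x)\cC(x)$ depends only on $\rho(x)$. After shrinking $\mathcal N$, inequality~\eqref{cone} therefore holds on the whole of $\rho^{-1}(\mathcal N)$.

As a function of $\rho$, the pair $(y,\varphi)$ is an immersion at $0$, and $\ip{\ell}{y-y^0}-\ip{\mu}{\varphi}$ has zero differential there. Put $\theta=\gamma/(2+2\|a\|)$. Shrinking $\mathcal N$ again, we obtain on $\rho^{-1}(\mathcal N)$, with some $c_1>0$,
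\begin{gather}
\|\rho\|\le c_1(\|y-y^0\|+\|\varphi\|),\label{imm}\\
\ip{\ell}{y-y^0}\le\ip{\mu}{\varphi}+\theta(\|y-y^0\|+\|\varphi\|).\label{tay}
\end{gather}

\emph{Step 4: contradiction.} Take a solution with $\|e\|\le p$ on $[0,T]$, and write $y(t)-y^0=ta+d(t)$. As long as $\rho(x(t))$ has not left $\mathcal N$, C1) and integration of~\eqref{cone} give
$$\ip{\mu}{\varphi(x(t))}+\gamma\|\varphi(x(t))\|\le(\ip{\ell}{a}-\gamma)\,t .$$
Together with~\eqref{tay}, this yields
$$t+\|\varphi(x(t))\|\le c_2\|d(t)\|,\quad c_2=2(\|\ell\|+\theta)/\gamma .$$
Choose $T'\in(0,T]$, independently of $p$, such that $\|y^*(t)-y^0-ta\|\le t/(2c_2)$ on $[0,T']$. Then
$$t/2+\|\varphi(x(t))\|\le c_2p$$
for $t\le T'$, as long as $\rho(x(t))$ has not left $\mathcal N$. For such $t$, both $t$ and $\|y(t)-y^0\|$ are $O(p)$, and~\eqref{imm} gives $\|\rho(x(t))\|=O(p)$. If $p$ is small, $\rho(x(t))$ thus cannot reach the boundary of $\mathcal N$ on $[0,T']$. Hence $T'\le2c_2p$ for all small $p$, which is impossible. This proves Theorem~\ref{t2}.

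Sufficiency in Corollary~\ref{cor} follows from Theorem~\ref{t1}. Conversely, every point of $D_y$ and every velocity are the initial data of a $C^1$ curve that stays in a small ball. Theorem~\ref{t2} then gives $\cW(x^0)=\R^{n_1}$ for each $x^0$. So $P\mathcal R=\R^{n_1}$, and~\eqref{lin} implies~\eqref{rank}. \hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}

The system is autonomous, so we put $t_0=0$. Since $\alpha p/2>L+M$, there are $T,\eta>0$ such that
\begin{equation}\label{block}
(L+M)\theta+3\eta\le\tfrac p2(1-{\rm e}^{-\alpha\theta})\quad\text{for }\theta\in[T,2T].
\end{equation}

\emph{Step 1: one maneuver.} Consider the compact set of data $(x^0,\hat y)$ with $\hat y\in\mathcal Y$, $z^0\in\mathcal Z$, and $r:=\|y^0-\hat y\|\le\delta+p/2$. For such a pair, put $\bar f=F(x,-\alpha(y-\hat y))$,
$$O=\big\{t<2T,\ \|y-\hat y\|<\min\{\delta',\,r{\rm e}^{-\alpha t}+Mt+\eta\}\big\},$$
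and $G=\Omega\cap\{t>T,\ V<c\}$. Solutions of~\eqref{incl} satisfy
$$\|y(t)-\hat y\|\le r{\rm e}^{-\alpha t}+M(1-{\rm e}^{-\alpha t})/\alpha,$$
and $V(z(t))<c$ for $t>0$ by~\eqref{inv}. Since $r<\delta'$, $M/\alpha<\delta'$, and $\mathcal Z$ is compact, they extend within $\Omega$ until they meet $G$. So Lemma~\ref{l2} applies.

The resulting strategy also serves all nearby data, provided that $r$ and $\hat y$ change by at most $\eta$. A finite subcover gives common $U$, $K$, and $\bar\varepsilon$, where $K\subset D$ is the union of the projections of the compact sets from the lemma. Thus, for $\varepsilon\le\bar\varepsilon$ and any data with $\hat y=y^*(0)$, there is a maneuver that stays in $K$, ends at a sampling instant $\theta\in(T,2T)$ with $z(\theta)\in\mathcal Z$, and satisfies
$$\|e(t)\|\le r{\rm e}^{-\alpha t}+(L+M)t+3\eta,\quad t\in[0,\theta].$$

\emph{Step 2: iteration.} By~\eqref{block}, $\|e(t)\|\le r{\rm e}^{-\alpha t}+p/2$ during the maneuver, and
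$$\|e(\theta)\|-p/2\le{\rm e}^{-\alpha\theta}(r-p/2).$$
Hence the maneuvers can be repeated indefinitely. At their endpoints $\|e(t)\|\le\|e(0)\|{\rm e}^{-\alpha t}+p/2$, and so~\eqref{goal} holds for all $t\ge0$.

\emph{Step 3: removal of memory.} Fix $\varepsilon\le\bar\varepsilon$. For $(x,\hat y)\in D\times\mathcal Y$, call $r\ge0$ \emph{attainable} if some $\varepsilon$-strategy with values in $U$, started at $x(0)=x$, ensures
$$x(t)\in K,\quad\|e(t)\|\le r{\rm e}^{-\lambda t}+p\quad\text{for all }t\ge0,$$
for all perturbations and all $L$-Lipschitz curves in $\mathcal Y$ with $y^*(0)=\hat y$. Let $J(x,\hat y)$ be the infimum of the attainable numbers. By Step~2, $J\le\|e(0)\|$ at the initial data of the theorem.

If $J(x,\hat y)<\infty$, take strategies whose attainable numbers tend to $J(x,\hat y)$. As $U$ is finite, infinitely many of them begin with the same control. Define $u^\varepsilon(x,\hat y)$ to be this control, and define $u^\varepsilon$ arbitrarily where $J=\infty$. With this control, $x(t)\in K$ and $\|e(t)\|\le J(x,\hat y){\rm e}^{-\lambda t}+p$ on $[0,\varepsilon]$. Admissible curves and perturbations remain admissible under concatenation, so the tails of the same strategies show that
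$$J(x(\varepsilon),y^*(\varepsilon))\le{\rm e}^{-\lambda\varepsilon}J(x,\hat y).$$
Induction over the sampling intervals gives the assertion. \hfill$\square$

\subsection{Proof of Theorem~\ref{t4}}

Put $\eta=(p-(L+M)\varepsilon)/3$. Consider a sample with $r=\|e(t_j)\|<\delta'$, and let $\sigma(s)=y^*(t_j)+(1-s)e(t_j)$. Apply Lemma~\ref{l2} to the unperturbed system in the time $s$, with $\bar f=F(x,-e(t_j))$,
$$O=\{(s,y)\in\R\times D_y:\|y-\sigma(s)\|<\eta\},$$
and $G=\Omega\cap\{s>1\}$. Its hypothesis follows from Assumption~\ref{a1} on $[0,2]$. We obtain a piecewise constant control $\bar u$ with $\|y(s)-\sigma(s)\|<\eta$ on $[0,1]$.

Apply the control $\kappa\bar u(\kappa(t-t_j))$ on $[t_j,t_j+1/\kappa)$, and zero on the rest of the sampling interval. Since $f_0=0$, in the time $s=\kappa(t-t_j)$ the first part is the previous motion with the perturbation $b/\kappa$. Choose $\kappa>1/\varepsilon$, depending only on $x(t_j)$ and $y^*(t_j)$, so large that $L/\kappa\le\eta$, $\lambda\delta'/\kappa\le\eta$, and the inequality $\|y-\sigma(s)\|<\eta$ persists on $[0,1]$ for all perturbations.

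On the first part of the interval, $\|e(t)\|\le r+2\eta$. On the second part, $\dot x=b$. Hence the solution remains in $D$, and
$$\|e(t)\|\le\eta+(L+M)\varepsilon=p-2\eta .$$
It follows that $r\le p-2\eta$ for all $j\ge1$, so $\|e(t)\|\le p$ after the first part of the first interval. On that initial part,
$$\|e(t)\|\le r+2\eta\le r{\rm e}^{-\lambda(t-t_0)}+3\eta,$$
and $3\eta\le p$. This proves~\eqref{goal}. \hfill$\square$

\end{document}
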